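\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Strong Functional Observability of Analytic Input-Affine Systems on Compact Sets: Luenberger-Type Unknown-Input Observers Have Worst-Case Order $\Theta(p\,4^n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to an absolute constant, the worst-case minimum order of Luenberger-type functional observers for nonlinear systems with measurable unknown inputs. Such an observer is a linear, possibly time-varying filter with a continuous output injection, followed by a continuous static map. The systems have $n$ states, $p$ outputs, compact state and input sets, subanalytic data, and convex sets of velocity--output pairs. Analytic input-affine systems on boxes are included, and no rank condition or normal form is assumed. If the system is strongly functionally observable, a periodic observer of order less than $p\,4^{n+1}$ reaches any prescribed accuracy in any prescribed time, with a noise gain polynomial in the inverse accuracy. Conversely, for all $n,p\geq6$ there is a strongly functionally observable polynomial system for which every such observer with accuracy below $1/2$ after a uniform settling time has order at least $(p-5)4^{n-6}$. With time-invariant stable filters, an order polynomial in the inverse accuracy suffices, but no fixed order does: for a five-state bilinear system, order $q$ leaves an error of at least $10^{-6}q^{-2}$.
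\end{abstract}

\section{Introduction}

Since the work of Luenberger \cite{Lue}, a basic way to estimate a function $z$ of the state has been to pass the measurements through a stable linear filter and to read $z$ from the filter state. The dimension of the filter is the order of the observer, and making it small is a main purpose of functional observer theory; see \cite{Fer} for recent results on linear plants. When unknown inputs act on the plant, the relevant structural properties are strong detectability \cite{Hau} and strong observability \cite{Kra}. Darouach \cite{Dar} recently characterized \emph{strong functional observability} (SFO) of linear systems by a finite construction, due to Kratz, in which the unknown input is never differentiated. That paper closes by asking for the minimum achievable observer order.

For nonlinear plants, the same structure with a nonlinear static map is the Kazantzis--Kravaris/Luenberger observer \cite{KK}. Its order is well understood when there are no inputs. Under backward distinguishability, $n+1$ complex filter states per output suffice \cite{AP}, and so do $2n+1$ real ones \cite{BABS}. With a known input, the construction of \cite{BA} uses a static map that in general depends on the history of that input. Functionals and unknown inputs are treated in \cite{SBM}, for inputs generated by a finite-dimensional model. Linear filters followed by static maps also approximate every time-invariant fading-memory operator \cite{BC}, but their order is then allowed to grow with the accuracy. Among other approaches, high-gain observers rely on normal forms \cite{GK}, the unknown-input test of \cite{Mar} is local and assumes analytic inputs, and the estimators of \cite{GMS} solve optimization problems in discrete time.

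These results leave a basic question unanswered. Suppose that a nonlinear plant is SFO and that its inputs are merely measurable, as in \cite{Dar}. Can a filter of fixed order estimate $z$ with arbitrary accuracy, and if so, how large must the order be? The embedding arguments behind the number $2n+1$ do not apply, because the output signals now form an infinite-dimensional family.

This paper answers the question for subanalytic systems on compact sets whose sets of velocity--output pairs are convex (Assumption~\ref{ass}). Let $Q(n,p)$ be the largest minimum order among the SFO systems of this class with $n$ states and $p$ outputs. Time-varying filters and nonlinear output injections are allowed, and the settling time must be uniform over trajectories. We prove that
\begin{equation}\label{eq:main}
(p-5)\,4^{n-6}\leq Q(n,p)<p\,4^{n+1},\qquad n,p\geq6 .
\end{equation}
Thus a fixed order always suffices, but the number $2n+1$ moves into the exponent. We also prove that no fixed order suffices in general if the filter is stable and time-invariant. To our knowledge, neither the finiteness of $Q(n,p)$ nor an exponential lower bound has appeared in the literature.

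The upper bound starts from a nonlinear version of the recursion in \cite[Lemma~2]{Dar}, which stops after at most $2n+1$ steps. Each step is replaced by a difference quotient on its own time scale, and this doubles the number of measurements. The lower bound shows that the doubling cannot be avoided. The recursion itself is a tool assembled from known ideas: the zero dynamics algorithm \cite{Isi}, the set-valued treatment of observability \cite{AF}, and induction on the dimension of subanalytic sets \cite{Sus}.

Throughout, $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ is the maximum norm, $\cl$ denotes closure, and $\dist(x,\emptyset)=\infty$. A prime marks a second point or trajectory and never a derivative. The letter $C$ denotes constants that may change from line to line and do not depend on the trajectory or on the small design parameters.

\section{Preliminaries}

Consider the system
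\begin{equation}\label{eq:sys}
\dot x=f(x,d),\qquad y=h(x,d),\qquad z=\ell(x),
\end{equation}
with state $x\in K\subset\R^n$, unknown input $d\in U$, and output $y\in\R^p$. The dimensions of $d$ and $z$ are arbitrary. A \emph{trajectory} on an interval consists of a measurable $d$ with values in $U$ and an absolutely continuous $x$ with values in $K$ that satisfy the differential equation almost everywhere. The set $K$ need not be invariant.

We call a set or map \emph{tame} if it is globally subanalytic. Semialgebraic sets and maps are tame, and so are restrictions of analytic maps to compact boxes.

\begin{assumption}\label{ass}
The sets $K,U$ are nonempty, compact, and tame. The maps $f,h,\ell$ are continuous and tame. For every $x\in K$, the set
\[
\mathcal V(x)=\{(f(x,d),h(x,d)):d\in U\}
\]
is convex.
\end{assumption}

This assumption is in force throughout. Convexity holds when $U$ is convex and $f,h$ are affine in $d$. We use the following standard facts \cite{DM,vdD}.
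\begin{enumerate}
\item[(T1)] Sets and maps defined from tame ones by first-order formulas are tame. This covers closures, relative interiors, distances, and suprema.
\item[(T2)] A tame subset with empty relative interior in a nonempty tame set has smaller dimension. Taking the closure does not change the dimension.
\item[(T3)] A tame family of nonempty sets has a tame selection. Near each point of a dense subset of its domain, a tame map is a $C^1$ map on a $C^1$ submanifold.
\item[(T4)] If a tame function $\psi(\tau)$ tends to $0$ as $\tau\downarrow0$, then $|\psi(\tau)|\leq\tau^{a}$ for some $a>0$ and all small $\tau$.
\end{enumerate}

Applying (T4) to the moduli of continuity shows that $f,h,\ell$ are H\"older continuous with a common rational exponent $\alpha\in(0,1]$. The following lemma replaces the differential equation by a condition on increments.

\begin{lemma}\label{lem:defect}
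There is $c>0$ such that the \emph{defect}
\[
e_\tau(x^-,x,w)=\big[\dist\big((x-x^-,w),\tau\mathcal V(x)\big)-c\tau^{1+\alpha}\big]_+
\]
vanishes whenever $x^-=x(t-\tau)$, $x=x(t)$, and $w=\int_{t-\tau}^ty$ along a trajectory. Here $[s]_+=\max(s,0)$.
\end{lemma}

\begin{proof}
For $s\in[t-\tau,t]$ we have $|x(s)-x(t)|\leq\tau\max|f|$. Hence, for a suitable $c$, the vector $(\dot x(s),y(s))$ lies almost everywhere in the closed $c\tau^\alpha$-neighborhood of $\mathcal V(x(t))$. This neighborhood is convex, so it contains the average over $[t-\tau,t]$.
\end{proof}

The defect is continuous, tame, and $1$-Lipschitz in $w$.

\section{Strong Functional Observability}

\subsection{A finite test}

\begin{definition}
System \eqref{eq:sys} is SFO if, for every $T>0$, any two trajectories on $[0,T]$ with $y=y'$ almost everywhere satisfy $z=z'$ on $[0,T]$.
\end{definition}

For $\pi=(x,x')\in K\times K$, let
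\[
\mathcal F(\pi)=\{(f(x,d),f(x',d')):h(x,d)=h(x',d')\},
\]
where $d,d'$ range over $U$. For a closed set $Z$ and $\pi\in Z$, Bouligand's paratingent cone $\mathcal P(Z,\pi)$ consists of all limits of $(\pi_j-\pi_j^-)/\tau_j$, where $\pi_j,\pi_j^-\in Z$ tend to $\pi$ and $\tau_j\downarrow0$. Where $Z$ is a $C^1$ submanifold, this cone is the tangent space. Define $Z_0=K\times K$ and
\begin{equation}\label{eq:rec}
\begin{aligned}
S_k&=\{\pi\in Z_k:\mathcal F(\pi)\cap\mathcal P(Z_k,\pi)\neq\emptyset\},\\
Z_{k+1}&=\cl S_k .
\end{aligned}
\end{equation}
The sets $Z_k$ are compact, tame, and decreasing. The following theorem bounds the number of steps that are needed.

\begin{thm}\label{thm:test}
System \eqref{eq:sys} is SFO if and only if $\ell(x)=\ell(x')$ for all $(x,x')\in Z_{2n+1}$.
\end{thm}

\begin{proof}
\emph{Sufficiency.} Let $\pi(t)$ be a pair of trajectories with equal outputs. If $\pi$ stays in $Z_k$, then $\dot\pi\in\mathcal F(\pi)\cap\mathcal P(Z_k,\pi)$ almost everywhere. By continuity, $\pi$ stays in $Z_{k+1}$. Hence it stays in $Z_{2n+1}$, and $z=z'$.

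\emph{Necessity.} Let $G_k$ be the interior of $S_k$ relative to $Z_k$, and let $B_k=Z_k\setminus\cl G_k$. Near a point of $G_k$, the sets $Z_k$ and $Z_{k+1}$ coincide and have the same paratingent cones. Thus $G_k\subseteq G_{k+1}$. Since $B_k$ is open in $Z_k$,
\[
B_{k+1}\subseteq B_k\cap\cl S_k\subseteq\cl(B_k\cap S_k).
\]
The set $B_k\cap S_k$ has empty interior in $B_k$. By (T2), $\dim B_{k+1}<\dim B_k$ whenever $B_k\neq\emptyset$. As $\dim B_0\leq2n$, we obtain $B_{2n+1}=\emptyset$. So $G_{2n+1}$ is dense in $Z_{2n+1}$.

On $G_{2n+1}$, choose a tame map $\pi\mapsto(d,d')$ giving equal outputs and a velocity in $\mathcal P(Z_{2n+1},\pi)$. By (T3), near each point of a dense subset this velocity is a continuous tangent vector field on a $C^1$ manifold. Peano's theorem gives a pair of trajectories with equal outputs starting at such a point. By SFO, $\ell(x)=\ell(x')$ there, and by continuity the equality holds on $Z_{2n+1}$.
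\end{proof}

The \emph{index} of an SFO system is the least $\kappa\geq1$ such that $\ell(x)=\ell(x')$ on $Z_\kappa$. Theorem~\ref{thm:test} gives $\kappa\leq2n+1$.

\subsection*{Particular cases}

A known input is covered by appending it both to $d$ and to $y$, so that it is counted in $p$. If \eqref{eq:rec} is applied to a linear system without state or input bounds, then $Z_k=\{(x,x'):x-x'\in\mathcal X_k\}$, where $\mathcal X_k$ are the subspaces of \cite[Lemma~2]{Dar}.

\subsection{Reconstruction from finitely many integrals}

The next lemma is a quantitative form of one step of \eqref{eq:rec}. It involves the states only at the two ends of a time interval.

\begin{lemma}\label{lem:step}
There is an integer $\nu\geq2$ such that the following holds for $0\leq k\leq2n$ and all small $\tau>0$. Suppose that $\pi=(x,x')$ and $\pi^-=(x^-,x'^-)$ belong to $K\times K$ and lie within $\tau^2$ of $Z_k$. Suppose also that, for some $w\in\R^p$,
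\[
e_\tau(x^-,x,w)\leq\tau^2,\qquad e_\tau(x'^-,x',w)\leq\tau^2 .
\]
Then $\dist(\pi,Z_{k+1})\leq\tau^{1/\nu}$.
\end{lemma}

\begin{proof}
Fix $k$. Let $\psi(\tau)$ be the supremum of $\min\{1,\dist(\pi,Z_{k+1})\}$ over all $(\pi,\pi^-,w)$ satisfying the hypotheses, with $\sup\emptyset=0$. This function is tame. By (T4), it suffices to prove that $\psi(\tau)\to0$.

Take $\tau_j\downarrow0$ and corresponding triples with $\pi_j\to\pi$. By compactness of $K$, it is enough to show that $\pi\in Z_{k+1}$. The defect bounds give $d_j,d_j'\in U$ such that
\[
(x_j-x_j^-,w_j)/\tau_j-\big(f(x_j,d_j),h(x_j,d_j)\big)\to0,
\]
and likewise for the primed quantities, with the same $w_j$. Pass to a subsequence along which $d_j$ and $d_j'$ converge. The two limiting outputs are equal. Therefore $(\pi_j-\pi_j^-)/\tau_j$ converges to some $v\in\mathcal F(\pi)$.

Replacing $\pi_j,\pi_j^-$ by nearest points of $Z_k$ changes this quotient by at most $2\tau_j$. Hence $\pi\in Z_k$ and $v\in\mathcal P(Z_k,\pi)$, so $\pi\in S_k$.
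\end{proof}

Now let the system be SFO with index $\kappa$. For small $\delta>0$, define
\[
\delta_\kappa=\delta,\qquad\tau_j=\delta_j^{\nu},\qquad\delta_{j-1}=\tau_j^2,\qquad j=\kappa,\ldots,1 .
\]
Then $\delta_0=\delta^L$ with $L=(2\nu)^\kappa$. Define finite sets of times by
\[
D_\kappa=\{0\},\qquad D_{j-1}=D_j\cup(D_j-\tau_j).
\]
The \emph{windows} are the intervals $[s-\tau_j,s]$ with $s\in D_j$ and $1\leq j\leq\kappa$. For small $\delta$, there are $\sum_j2^{\kappa-j}=2^\kappa-1$ of them, and all lie in $[-\delta,0]$.

\begin{lemma}\label{lem:windows}
For all small $\delta$ there is a map $\varphi_\delta$ on $\R^{p(2^\kappa-1)}$, with Lipschitz constant at most $C\delta^{-L}$, such that every trajectory on $[t-\delta,t]$ satisfies
\[
|\varphi_\delta(w)-z(t)|\leq C\delta^\alpha,\quad\text{where }
w_{j,s}=\int_{t+s-\tau_j}^{t+s}y .
\]
\end{lemma}

\begin{proof}
For a family $X=(x_s)_{s\in D_0}$ of points of $K$, put
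\[
E(X,w)=\max_{1\leq j\leq\kappa}\ \max_{s\in D_j}\ e_{\tau_j}(x_{s-\tau_j},x_s,w_{j,s}).
\]
Suppose that $E(X,w)\leq\delta_0$ and $E(X',w)\leq\delta_0$. We claim that $\dist((x_s,x_s'),Z_j)\leq\delta_j$ for all $s\in D_j$. This is trivial for $j=0$. If $j\geq1$ and $s\in D_j$, then $s$ and $s-\tau_j$ belong to $D_{j-1}$, and $\delta_0\leq\delta_{j-1}=\tau_j^2$. Lemma~\ref{lem:step} therefore gives the induction step. Taking $j=\kappa$ and using the H\"older continuity of $\ell$, we obtain
\begin{equation}\label{eq:close}
|\ell(x_0)-\ell(x_0')|\leq C\delta^\alpha .
\end{equation}

Let $\Delta$ be the diameter of $\ell(K)$. Define the components of $\varphi_\delta$ by
\begin{equation}\label{eq:phi}
\varphi_{\delta,i}(w)=\min_X\big\{\ell_i(x_0)+\Delta\,\delta^{-L}E(X,w)\big\}.
\end{equation}
The Lipschitz bound follows from that of the defect.

If $w$ comes from a trajectory, the family $x_s=x(t+s)$ has $E=0$ by Lemma~\ref{lem:defect}. Thus $\varphi_{\delta,i}(w)\leq z_i(t)$. A family with $E>\delta_0$ gives a value at least $\ell_i(x_0)+\Delta\geq z_i(t)$ in \eqref{eq:phi}. A family with $E\leq\delta_0$ gives a value at least $z_i(t)-C\delta^\alpha$, by \eqref{eq:close}.
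\end{proof}

\section{Functional Observer Synthesis and Minimum Order}

\subsection{Observer Structure and Existence}

A \emph{Luenberger-type observer} of order $q$ has the form
\begin{equation}\label{eq:obs}
\dot\xi=N(t)\xi+J(t,y),\qquad\hat z=\Phi(t,\xi,y),
\end{equation}
with $\xi\in\R^q$. The maps $N$ and $J$ are locally bounded and measurable in $t$. For each $t$, the maps $J(t,\cdot)$ and $\Phi(t,\cdot,\cdot)$ are continuous. We write $\Psi$ for the transition matrix of $N$. From now on, ``observer'' means \eqref{eq:obs}.

\begin{definition}
An observer has \emph{accuracy} $\eta$, with \emph{settling time} $T_0>0$, if $|\hat z(T)-z(T)|\leq\eta$ for $\xi(0)=0$, every $T\geq T_0$, and every trajectory on $[0,T]$. The \emph{minimum order} of a system is the least $q$ such that every accuracy $\eta>0$ is attained by an observer of order $q$.
\end{definition}

The following procedure builds an observer from Lemma~\ref{lem:windows}.

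\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Split $\xi$ into two parts. Each part has one block in $\R^p$ for each window.
\item Divide time into stages of length $2\delta$. In each stage one part is updated and the other is held constant. The roles alternate.
\item In the first half of a stage, let the updated part decay at the constant rate that multiplies it by $\delta^{L+1}$.
\item In the second half, translate the windows so that time $0$ is the end of the stage. Each updated block integrates $y$ over its window and is constant otherwise.
\item Let $\hat z$ be $\varphi_\delta$ applied to the held part.
\end{enumerate}

If the observer receives $y+v$ instead of $y$, we measure the locally integrable noise $v$ by $\|v\|_*=\sup_{0\leq t-s\leq1}|\int_s^tv|$. This is at most its supremum norm.

\begin{thm}\label{thm:upper}
Let system \eqref{eq:sys} satisfy Assumption~\ref{ass} and be SFO with index $\kappa$. Put
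\[
q=2p(2^\kappa-1)<p\,4^{n+1}.
\]
\begin{enumerate}
\item There is $M>0$ such that, for every small $\eta>0$, some observer of order $q$ satisfies
\begin{equation}\label{eq:err}
|\hat z(t)-z(t)|\leq\eta\,(1+|\xi(0)|)+\eta^{-M}\|v\|_*
\end{equation}
for all $t\geq\eta$. Its filter is periodic, exponentially stable, and linear in the measurement.
\item For every $\mu>0$, some nonperiodic observer of order $q$ satisfies $|\hat z(t)-z(t)|\leq C_\mu e^{-\mu t}$ when $\xi(0)=0$ and $v=0$.
\end{enumerate}
Conversely, if for every $\eta>0$ a system has an observer with accuracy $\eta$ and settling time $\eta$, then it is SFO.
\end{thm}

\begin{proof}
\emph{1)} Use Algorithm~1. The filter has period $4\delta$ and monodromy matrix $\delta^{L+1}I$. Each update multiplies a block by $\delta^{L+1}\leq1/2$ and adds a vector of norm at most $C+\|v\|_*$. Every held block is therefore bounded by $|\xi(0)|+2C+2\|v\|_*$.

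It follows that an updated block differs from the exact integral of $y$ over its window by at most $2\|v\|_*+\delta^{L+1}(|\xi(0)|+2C)$. While the block is held, $z$ changes by at most $C\delta^\alpha$. By Lemma~\ref{lem:windows}, for $t\geq2\delta$,
\[
|\hat z(t)-z(t)|\leq C\big(\delta^\alpha+\delta|\xi(0)|+\delta^{-L}\|v\|_*\big).
\]
For small $\eta$, the choice $\delta=\eta^{2/\alpha}$ gives \eqref{eq:err} with $M=1+2L/\alpha$.

\emph{2)} Use the parameter $\delta/j$ in stage $j$, and read the result with $\varphi_{\delta/j}$ during stage $j+1$. Put $\hat z=0$ in the first stage. The stages cover $[0,\infty)$. By the same estimate, the error in stage $j+1$ is at most $C(\delta/j)^\alpha$. That stage ends by time $2\delta(1+\log(j+1))$. The error thus decays at the exponential rate $\alpha/(2\delta)$, which exceeds $\mu$ for small $\delta$.

For the converse, two trajectories with equal outputs produce the same $\hat z$ almost everywhere. By continuity, $|z(t)-z'(t)|\leq2\eta$ for $t\geq\eta$. Let $\eta\to0$.
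\end{proof}

In particular, uniqueness of the functional implies a H\"older estimate.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:upper}, fix $T>0$. Any two trajectories on $[0,T]$ with $\|y-y'\|_*$ small enough satisfy
\[
|z(T)-z'(T)|\leq3\,\|y-y'\|_*^{1/(M+1)} .
\]
\end{corollary}

\begin{proof}
If the norm is zero, use SFO. Otherwise, feed $y'$ to the observer with $\xi(0)=0$ and $\eta=\|y-y'\|_*^{1/(M+1)}$. Apply \eqref{eq:err} to $x'$ without noise, and to $x$ with noise $y'-y$.
\end{proof}

\subsection{A Matching Lower Bound}

We first describe plants for which a nonlinear output injection is no better than a linear one. They have the form
\begin{equation}\label{eq:hidden}
\begin{aligned}
\dot x_c&=f_c(x_c,u),&\dot b&=G(x_c)r-g(x_c),\\
y&=(b,r),&z&=\ell(x_c),
\end{aligned}
\end{equation}
with continuous $G,g$. The state is $(x_c,b)$, where $x_c$ ranges over a compact set and $|b|_\infty\leq1$. The input is $(u,r)$, where $u$ ranges over a compact set, $r\in\R^l$, and $|r|_\infty\leq lR_0$ for a constant $R_0>0$.

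A pair $(x_c,\bar r)$ is called \emph{balanced} if $x_c$ is a trajectory of the first equation, $\bar r$ is measurable, $|\bar r|_\infty\leq R_0$, and $G(x_c)\bar r=g(x_c)$ almost everywhere.

\begin{lemma}\label{lem:chatter}
Let an observer for \eqref{eq:hidden} have accuracy $\eta$ and settling time $T_0$. There is a locally bounded measurable $q\times l$ matrix $J_1(t)$, constant if $J$ does not depend on $t$, with the following property. If $T\geq T_0$ and two balanced pairs on $[0,T]$ satisfy
\begin{equation}\label{eq:null}
\int_0^T\Psi(T,t)J_1(t)\big(\bar r(t)-\bar r'(t)\big)\,dt=0,
\end{equation}
then $|z(T)-z'(T)|\leq2\eta$.
\end{lemma}

\begin{proof}
We use the classical chattering construction. Let $r^{i,\pm}$ be $\pm lR_0$ times the $i$th unit vector. For a balanced pair, the weights
\[
\omega_{i,\pm}(t)=\frac{1\pm\bar r_i(t)/R_0}{2l}
\]
are nonnegative, sum to one, and satisfy $\sum\omega_{i,\pm}r^{i,\pm}=\bar r$.

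Cut $[0,T]$ into $j$ equal cells. In each cell, apply each input $r^{i,\pm}$ for a time equal to the integral of its weight over the cell. Set $r(T)=0$ and $b(0)=0$, and leave $x_c$ unchanged. As $j\to\infty$, the indicator of $\{r=r^{i,\pm}\}$ tends weak-$*$ to $\omega_{i,\pm}$. Hence
\[
b(t)=\int_0^tG(x_c)(r-\bar r)\to0 .
\]
The convergence is uniform because these functions have a common Lipschitz constant. For large $j$ we therefore have trajectories of \eqref{eq:hidden}.

By dominated convergence, $J(t,(b(t),r^{i,\pm}))$ tends to $J^{i,\pm}(t):=J(t,(0,r^{i,\pm}))$ in $L^1(0,T)$. Consequently,
\[
\xi(T)\to\bar\xi:=\int_0^T\Psi(T,t)\big(J_0(t)+J_1(t)\bar r(t)\big)\,dt,
\]
where $J_0=\sum J^{i,\pm}/(2l)$ and the $i$th column of $J_1$ is $(J^{i,+}-J^{i,-})/(2lR_0)$. Since $y(T)\to0$, we obtain $|\Phi(T,\bar\xi,0)-z(T)|\leq\eta$. By \eqref{eq:null}, both pairs have the same $\bar\xi$.
\end{proof}

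The next lemma is the source of the exponential bound. It shows that a bounded forcing can hold the output of a $2m$-dimensional system at zero, even if the forcing must vanish linearly at exponentially many arbitrarily placed instants.

\begin{lemma}\label{lem:halving}
For every $m\geq1$ there is $R>0$ with the following property. Let $S\subset[0,\infty)$ consist of the nonnegative integers and fewer than $4^{m-1}$ other points, and let $\rho(t)=\dist(t,S)$. Then there are Lipschitz functions $W_i$ and measurable functions $V_i$ on $[0,\infty)$, $1\leq i\leq2m$, all bounded by $R$, such that
\begin{equation}\label{eq:W}
\dot W_i=-iW_i+\rho V_i,\qquad1+\sum_{i=1}^{2m}W_i\equiv0 .
\end{equation}
\end{lemma}

\begin{proof}
In this proof, constants depend only on $m$. Put $\gamma_{ki}=\prod_{j=1}^{k-1}(j-i)$ and
\[
\zeta_k=(k-1)!+\sum_i\gamma_{ki}W_i,\qquad\beta_k=\sum_i\gamma_{ki}V_i .
\]
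The matrix $(\gamma_{ki})_{k,i\leq2m}$ is triangular and invertible, and $\gamma_{2m+1,i}=0$. So \eqref{eq:W} is equivalent to
\begin{equation}\label{eq:zeta}
\dot\zeta_k=-k\zeta_k+\zeta_{k+1}+\rho\beta_k,\qquad1\leq k\leq2m,
\end{equation}
with $\zeta_1\equiv0$ and $\zeta_{2m+1}\equiv(2m)!$. It suffices to find such $\zeta_k,\beta_k$ bounded by a constant.

Enumerate $S$ as $0=s_0<s_1<\cdots$. For $2\leq k\leq2m$, a \emph{$k$-gap} is an interval $I=[s_i,s_{i+2^{k-2}}]$ with $i$ divisible by $2^{k-2}$. Its length satisfies $|I|\leq2^{k-2}$. The integral of $\rho$ over $[s_j,s_{j+1}]$ is $(s_{j+1}-s_j)^2/4$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:tent}
\int_I\rho\geq2^{-k}|I|^2 .
\end{equation}

We construct $\zeta_k,\beta_k$ for $k=2m,\ldots,2$ under the induction hypothesis
\begin{equation}\label{eq:hyp}
|\zeta_{k+1}|\leq C|I|\quad\text{on every $k$-gap }I .
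\end{equation}
A $2m$-gap contains $4^{m-1}+1$ points of $S$, and at least two of them are integers. Its length is thus at least one, which proves \eqref{eq:hyp} for $k=2m$.

Assume \eqref{eq:hyp}. On each $k$-gap $I$, let $\beta_k$ be the constant
\[
\beta_k=-\int_Ie^{kt}\zeta_{k+1}\,dt\Big/\int_Ie^{kt}\rho\,dt .
\]
The function $e^{kt}$ varies by a bounded factor on $I$, so \eqref{eq:tent} and \eqref{eq:hyp} give $|\beta_k|\leq C$. Solve \eqref{eq:zeta} on $I$ with $\zeta_k=0$ at the left endpoint. By the choice of $\beta_k$, the solution also vanishes at the right endpoint.

These pieces form a function $\zeta_k$ on $[0,\infty)$ with $|\zeta_k|+|\dot\zeta_k|\leq C$. If $k\geq3$, every $(k-1)$-gap shares an endpoint with a $k$-gap, and $\zeta_k$ vanishes there. This proves \eqref{eq:hyp} for $k-1$.

Finally, $\zeta_2$ vanishes on all of $S$, so $|\zeta_2|\leq C\rho$. Taking $\beta_1=-\zeta_2/\rho$ off $S$ solves the first equation with $\zeta_1\equiv0$.
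\end{proof}

\begin{thm}\label{thm:lower}
For all $n,p\geq6$ there is an SFO polynomial input-affine system with $n$ states and $p$ outputs, satisfying Assumption~\ref{ass}, for which every observer \eqref{eq:obs} with accuracy $\eta<1/2$ has order
\[
q\geq(p-5)\,4^{n-6}.
\]
For this system, $U$ is a box, $K$ is a finite union of boxes, and $z\in\{0,1\}$. Together with Theorem~\ref{thm:upper}, this proves \eqref{eq:main}.
\end{thm}

\begin{proof}
\emph{Step 1: The system.} Put $m=n-5$ and $P=p-5$. Take $R$ from Lemma~\ref{lem:halving}, and let
\[
\Lambda=2+2mR,\qquad R_0=\max\{P4^{m-1},\,1+mR+\Lambda P\}.
\]
Let a scalar state $\lambda$ range over $2P$ points, labeled by the pairs $(\theta,\iota)\in\{0,1\}\times\{1,\ldots,P\}$. Consider
\begin{equation}\label{eq:hard}
\begin{aligned}
\dot\lambda&=0,\qquad\dot a=u_0,\\
\dot w_i&=-(i+m\theta)w_i+au_i,\quad1\leq i\leq m,\\
\dot b_1&=r_\iota-\theta a,\qquad\dot b_2=r_{P+1}-a,\\
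\dot b_3&=r_{P+2}-\Big(\theta+\sum_iw_i+\Lambda\iota\Big),
\end{aligned}
\end{equation}
with $y=(b,r)$ and $z=\theta$. The bounds are $|a|,|u_0|\leq1$ and $|w_i|,|u_i|\leq R$ for $i\geq1$, together with those of \eqref{eq:hidden} for $l=P+2$.

By Lagrange interpolation, $\theta$ and $\iota$ are polynomials in $\lambda$, and $r_\iota$ is linear in $r$ with coefficients polynomial in $\lambda$. Thus \eqref{eq:hard} is polynomial, input-affine, and of the form \eqref{eq:hidden}. It has $m+5=n$ states and $P+5=p$ outputs.

\emph{Step 2: The system is SFO.} Take two trajectories with equal outputs. The equation for $b_2$ gives $a=a'$. Since $\Lambda>1+2mR$, the equation for $b_3$ gives $\iota=\iota'$ and
\[
\theta+\sum_iw_i=\theta'+\sum_iw_i' .
\]
The equation for $b_1$ then gives $\theta a=\theta'a$. If $\theta\neq\theta'$, then $a\equiv0$, and the displayed identity takes the form $1+\sum_{i=1}^{2m}c_ie^{-it}=0$ on an interval. This is impossible.

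\emph{Step 3: Choice of $\iota$.} Suppose that an observer of order $q<P4^{m-1}$ has accuracy $\eta$. Fix an integer $T\geq T_0$, and let $M_j(t)$ be the $j$th column of $\Psi(T,t)J_1(t)$. For $1\leq j\leq P$, the set
\[
\mathcal C_j=\Big\{\int_0^TM_j\phi\,dt:\ |\phi|\leq1\Big\}\subset\R^q
\]
is compact. From the union of these sets, choose a basis of its span with maximal volume. By Cramer's rule, every vector of the union has coordinates in $[-1,1]$.

Assign each basis vector to one set $\mathcal C_j$ containing it. Some index $\iota$ receives $q_0<4^{m-1}$ basis vectors. Let $\Pi$ be the linear map from the span to $\R^{q_0}$ that returns the coordinates along these vectors.

\emph{Step 4: Choice of $a$.} We adapt the Borsuk--Ulam proof of the Hobby--Rice theorem \cite{Pin}. For a unit vector $\omega=(\omega_0,\ldots,\omega_{q_0})$, put $t_j=T\sum_{i<j}\omega_i^2$ for $0\leq j\leq q_0+1$. Let $S$ consist of the nonnegative integers and $t_1,\ldots,t_{q_0}$. Define
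\[
a_\omega(t)=\sgn(\omega_j)\dist(t,S),\qquad t\in[t_j,t_{j+1}].
\]
The sign changes only at points of $S$. Hence $a_\omega$ is $1$-Lipschitz and bounded by $1/2$, and for each $t$ it is continuous and odd in $\omega$. Thus
\[
\omega\longmapsto\Pi\int_0^TM_\iota a_\omega\,dt
\]
is a continuous odd map from the $q_0$-sphere to $\R^{q_0}$. By the Borsuk--Ulam theorem it has a zero. Fix such an $\omega$, and write $a=a_\omega=\sigma\rho$, where $\rho=\dist(\cdot,S)$ and $\sigma(t)\in\{-1,1\}$.

The vector $\int M_\iota a$ belongs to $\mathcal C_\iota$. It is therefore a combination, with coefficients in $[-1,1]$, of basis vectors assigned to indices other than $\iota$. So there are functions $\phi_j$ with $|\phi_j|\leq q\leq R_0$ such that
\begin{equation}\label{eq:cancel}
\int_0^T\Big(M_\iota a+\sum_{j\leq P,\ j\neq\iota}M_j\phi_j\Big)dt=0 .
\end{equation}

\emph{Step 5: Two balanced pairs.} Apply Lemma~\ref{lem:halving} to $S$. With the same $a$ and $\iota$, define two solutions of the first two lines of \eqref{eq:hard} by
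\[
\begin{aligned}
\theta&=1,&w_i&=W_{m+i},&u_i&=\sigma V_{m+i},\\
\theta'&=0,&w_i'&=-W_i,&u_i'&=-\sigma V_i .
\end{aligned}
\]
By \eqref{eq:W}, $\theta+\sum w_i=\theta'+\sum w_i'$. Set
\[
\begin{gathered}
\bar r_{P+1}=\bar r'_{P+1}=a,\\
\bar r_{P+2}=\bar r'_{P+2}=\theta+\textstyle\sum_iw_i+\Lambda\iota .
\end{gathered}
\]
For $j\leq P$, set $\bar r_j'=0$. Set $\bar r_\iota=a$, and $\bar r_j=\phi_j$ for the other $j\leq P$.

Both pairs are balanced, and \eqref{eq:cancel} is exactly \eqref{eq:null}. Lemma~\ref{lem:chatter} gives $1=|z(T)-z'(T)|\leq2\eta$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} uses no measurement noise, and it places no bound on the gains or on the length of the settling time. It does use the linearity of the filter in $\xi$ and the fact that $N$ does not depend on $y$.
\end{remark}

\subsection{Time-Invariant Filters}

We call the filter in \eqref{eq:obs} \emph{time-invariant and stable} if $N$ is a constant Hurwitz matrix and $J$ does not depend on $t$. This is the usual choice in \cite{Lue,Dar,KK,AP}. Consider the bilinear system
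\begin{equation}\label{eq:five}
\begin{aligned}
\dot a&=u_1,\qquad\dot w_1=w_2,\qquad\dot w_2=u_2,\\
\dot b_1&=r_1-a,\qquad\dot b_2=r_2-ar_3-w_1,
\end{aligned}
\end{equation}
with $y=(b,r)$, $z=w_2$, $K=[-1,1]^5$, $|u|_\infty\leq1$, and $|r|_\infty\leq3$. It has the form \eqref{eq:hidden} with $R_0=1$. The output determines $a$, then $w_1$, then $w_2$, so the system is SFO.

\begin{thm}\label{thm:lti}
Restrict \eqref{eq:obs} to time-invariant stable filters.
\begin{enumerate}
\item For every SFO system satisfying Assumption~\ref{ass}, there is $M'$ such that every small accuracy $\eta$ is attained with order at most $\eta^{-M'}$.
\item For system \eqref{eq:five}, the accuracy of any such observer of order $q\geq1$ satisfies $\eta\geq10^{-6}q^{-2}$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{1)} Reverse time so that a window becomes an interval $I\subset[0,\delta]$. The $1$-periodic extension $\phi$ of $e^{s/\delta}\mathbf 1_I(s)$ has variation at most $2e$ per period. Its Fourier sum $\phi_H$ of degree $H$ therefore has error at most $CH^{-1/2}$ in $L^2(0,1)$. Summing over the periods gives
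\[
\int_0^\infty\big|e^{-s/\delta}\phi_H(s)-\mathbf 1_I(s)\big|\,ds\leq C\big(H^{-1/2}+e^{-1/\delta}\big).
\]
One real filter of order $p(2H+1)$, with poles $-1/\delta+2\pi\mathrm ij$ for $|j|\leq H$, realizes all these kernels. With $H=\lceil\delta^{-2L-2}\rceil$, it provides every window integral to within $C\delta^{L+1}$ for $t\geq\delta$. Lemma~\ref{lem:windows} gives accuracy $C\delta^\alpha$. Take $\delta=\eta^{2/\alpha}$.

\emph{2)} Let $j_2,j_3$ be the last two columns of the constant matrix $J_1$ of Lemma~\ref{lem:chatter}. Let $\mathcal E$ be the space of pairs of functions
\[
(\psi(s),\chi(s))=(v^\top e^{Ns}j_2,\ v^\top e^{Ns}j_3),\qquad v\in\R^q .
\]
Put $\gamma=1/(2000q^2)$ and $\varpi(s)=\min(s,1)$. Equip $\mathcal E$ with the norm
\[
\|(\psi,\chi)\|=\int_0^\infty\Big(\frac\gamma4\varpi|\psi|+|\chi|\Big)ds .
\]

\emph{Step 1: The kernels cannot concentrate.} For all $s$ and all $\tau>0$,
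\begin{equation}\label{eq:nik}
|\psi(s)|\leq\frac q\tau\int_{s-\tau}^{s+\tau}|\psi| .
\end{equation}
This is a Nikolskii-type inequality, and we prove it by the translation argument of \cite{BE}. The functions $\psi$ form a translation-invariant space of analytic functions of dimension at most $q$. Take an Auerbach basis $(\psi_i)$ of this space in $L^1(0,\tau)$, that is, a basis of unit vectors whose coordinate functionals have norm one. At some $s_*\in[0,\tau]$ we have $\sum_i|\psi_i(s_*)|\leq q/\tau$. Hence $|\psi(s_*)|\leq(q/\tau)\int_0^\tau|\psi|$ for every $\psi$ in the space. Translation gives \eqref{eq:nik}.

\emph{Step 2: A random signal.} Define nodes $s_i=(1+\gamma)^i$ for integers $i\leq0$ and $s_i=1+i\gamma$ for $i\geq0$. With $\varpi_i=\varpi(s_i)$, we have $s_{i+1}-s_i=\gamma\varpi_i$. Let $H_i$ be the piecewise linear function equal to $1$ at $s_i$ and to $0$ at the other nodes. For independent uniform signs $\sigma_i$, put
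\[
A(s)=\frac\gamma4\sum_i\sigma_i\varpi_iH_i(s),\qquad A(0)=0 .
\]
The slopes of $A$ are at most $(2+\gamma)/4$ in modulus, so $A$ is $1$-Lipschitz. Since $\sum_i\varpi_iH_i=\varpi$ and at most two terms are nonzero at each point,
\[
|A|\leq\gamma\varpi/4,\qquad\mathbb E|A|\geq\gamma\varpi/8 .
\]

Let $X(\psi,\chi)=\int_0^\infty|\chi+A\psi|$. This is a seminorm on $\mathcal E$ bounded by $\|\cdot\|$. Fix a pair of norm one. The law of $A(s)$ is symmetric, so
\[
\mathbb E|\chi+A\psi|=\mathbb E\max(|\chi|,|A\psi|)\geq\frac13\Big(|\chi|+\frac\gamma4\varpi|\psi|\Big).
\]
Thus $\mathbb EX\geq1/3$.

Changing $\sigma_i$ changes $X$ by at most $2c_i$, where
\[
c_i=\frac\gamma4\varpi_i\int H_i|\psi|,\qquad\sum_ic_i\leq1 .
\]
For $s$ in the support of $H_i$, apply \eqref{eq:nik} with $\tau=\varpi_i/4$. On the interval of integration, $\varpi\geq\varpi_i/2$, and therefore $|\psi(s)|\leq32q/(\gamma\varpi_i^2)$. As $\int H_i\leq\gamma\varpi_i$, we get $c_i\leq8q\gamma$ and $\sum_i(2c_i)^2\leq32q\gamma$.

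The bounded differences inequality \cite{McD} bounds $\mathbb P(X\leq\mathbb EX-t)$ by $\exp(-2t^2/\sum_i(2c_i)^2)$. It extends to our countably many signs by passage to the limit, because $\sum c_i<\infty$. Hence
\[
\mathbb P(X\leq1/6)\leq e^{-1/(576q\gamma)}<25^{-q}.
\]
The unit sphere of $\mathcal E$ has a $1/12$-net with at most $25^q$ points. So for some choice of signs, $X>1/6$ on the whole net. For this choice, $X\geq\|\cdot\|/12$ on $\mathcal E$.

Since $\mathcal E$ is finite-dimensional, the part of the norm coming from $[T,\infty)$ is at most $\|\cdot\|/24$ for all large $T$. Fix such a $T\geq\max(T_0,1)$ and put $\varepsilon=\gamma/96$. Then
\begin{equation}\label{eq:support}
\int_0^T|\chi+A\psi|\geq\varepsilon\int_0^\infty\varpi|\psi|\quad\text{on }\mathcal E .
\end{equation}

\emph{Step 3: Two balanced pairs.} Let $W(s)=\varepsilon s(1-s)^2$ on $[0,1]$ and $W(s)=0$ for $s\geq1$, so that $|W|\leq\varepsilon\varpi$. The set
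\[
\Big\{\int_0^Te^{Ns}(j_3+Aj_2)\phi\,ds:\ |\phi|\leq1\Big\}
\]
is compact and convex. Its support function at $v$ is the left side of \eqref{eq:support}. By \eqref{eq:support} and the separation theorem, the set contains $-\int_0^Te^{Ns}j_2W\,ds$. Let $\phi$ represent this vector.

With $s=T-t$, take $a(t)=a'(t)=A(s)$ and
\[
\begin{aligned}
w_1(t)&=W(s),&\bar r(t)&=(A,\,W+A\phi,\,\phi)(s),\\
w_1'(t)&=0,&\bar r'(t)&=(A,\,0,\,0)(s).
\end{aligned}
\]
The function $w_1$ is $C^1$ with $|\ddot w_1|\leq4\varepsilon$, and all state and input bounds hold. Both pairs are balanced, and they satisfy \eqref{eq:null} by the choice of $\phi$. Their functionals at time $T$ differ by $\varepsilon$. Lemma~\ref{lem:chatter} gives $\eta\geq\varepsilon/2=1/(384000\,q^2)$.
\end{proof}

\section{Illustrative Example}

Consider the plant
\[
\begin{gathered}
\dot a=u_1,\qquad\dot w_1=w_2,\qquad\dot w_2=u_2,\\
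y=(a,\ u_3,\ w_1+au_3),\qquad z=w_2,
\end{gathered}
\]
with all states and inputs in $[-1,1]$. System \eqref{eq:five} is a version of this plant in which the measurements are hidden behind integrators.

Recursion \eqref{eq:rec} gives $Z_1=\{a=a',\ w_1=w_1'\}$, and $Z_2$ is the diagonal. The index is $2$, so Theorem~\ref{thm:upper} provides observers of order $18$ with arbitrary accuracy.

Here a static map can be written explicitly. Let $\bar y(t)$ be the average of $y$ over $[t-\tau^2,t]$, and put $\hat w_1=\bar y_3-\bar y_1\bar y_2$. On this window, $a$ differs from its average by at most $\tau^2/2$. The average of $w_1$ differs from $w_1(t)$ by at most $\tau^2/2$. Hence $|\hat w_1(t)-w_1(t)|\leq\tau^2$, and
\[
\Big|\frac{\hat w_1(t)-\hat w_1(t-\tau)}{\tau}-z(t)\Big|\leq\frac52\,\tau .
\]
For $\tau=10^{-2}$, six integrals over two windows of length $10^{-4}$ determine $z(t)$ to within $0.025$ for every measurable input. The windows are much shorter than the distance between them. Inequality \eqref{eq:nik} shows that a time-invariant filter of fixed order cannot reproduce the earlier window as $\tau\to0$.

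\section{Conclusion}

For subanalytic systems on compact sets with convex sets of velocity--output pairs, SFO is equivalent to the existence of arbitrarily fast and accurate Luenberger-type functional observers. Their order can be fixed in advance, and its worst-case minimum is $p\,4^n$ up to an absolute constant for $n,p\geq6$. A periodic filter that is linear in the measurements attains this bound, and neither nonlinear output injection nor general time variation improves it. With time-invariant stable filters, the order may have to grow as a power of the inverse accuracy.

These are worst-case results. They do not give the minimum order of an individual plant, and they do not address the linear time-invariant problem posed in \cite{Dar}. Further questions are to bound the noise exponent $M$ in terms of the degrees of a polynomial system, and to decide whether a fixed order suffices under strong functional detectability alone.

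\end{document}
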